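# Minima Selection at Singularities: Noise-Dependent Exponents for Small-Stepsize SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimizers of an over-parameterized model usually form a singular set. Under isotropic Langevin noise, the long-run law is a Gibbs measure, and it selects the points with the smallest local learning coefficient. We determine what replaces this rule under anisotropic noise, when the dynamics is not reversible. The main theorem treats the discrete SGD iteration with bounded, nondegenerate, state-dependent noise, near a minimizer set with finitely many conical singularities. Each branch at a singular point has an effective dimension, a real number determined by the loss and by the noise covariance at that point. These numbers define a finite Markov chain, whose invariant vector gives the long-run mass of every singular point, every smooth component and every intermediate scale, up to constant factors. No WKB ansatz is assumed. SGD can abandon the most singular minimizer altogether, and an arbitrarily small anisotropy can move all of the limiting mass. For the diffusion approximation we also solve two families with nested, nonisolated singularities. For sums of even monomials, selection follows a noise-weighted Newton polyhedron formula. For two-layer linear networks with zero target, the ratio of the layer noise levels selects one irreducible component of the minimizer set, and every component can be selected.

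## 1 Introduction

Which minimizers does a stochastic optimizer prefer when it is run for a long time? We consider SGD for a smooth loss $f\ge0$ on $\mathbb R^d$,

$$x_{j+1}=x_j-\varepsilon g(x_j;\xi_j),\qquad \mathbb E_\xi[g(x;\xi)]=\nabla f(x), \tag{1}$$

and its diffusion approximation

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon D(X_t)}\,dB_t. \tag{2}$$

Li, Shen, Hsieh, and He (below, LSHH) study (2) when $\mathcal M=f^{-1}(0)$ is a compact manifold. From a WKB ansatz, they derive a limiting stationary law proportional to

$$c_0\,\det(\partial_r^2V)^{-1/2}\,d\mathcal M. \tag{3}$$

Here $\partial_r^2V$ is the normal Hessian of the quasi-potential, and $c_0>0$ solves an elliptic equation. In that setting the noise reweights the minimizers, but every part of $\mathcal M$ keeps positive mass.

Even the simplest factorized models violate the manifold assumption. Their minimizer sets have several components, which meet at singular points. Selection can then be exclusive: one point or one component may take all of the mass. For $D=I$, singular learning theory identifies the winner through the local learning coefficient, the exponent $\lambda$ in the local volume growth $\operatorname{vol}\{f\le t\}\approx t^\lambda$ (Watanabe 2009).

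One might expect this rule to hold for every nondegenerate $D$. LSHH show that $V$ is bounded above and below by multiples of $f$, so $V$ and $f$ have the same learning coefficients. We prove that the rule nevertheless fails, and we find its replacement. The cause is the prefactor in (3): near a singular point, $c_0$ behaves like a power of the distance, with an exponent that depends on the noise.

The paper makes three contributions.

1. We define the effective dimension of a branch at a conical singularity. From these dimensions we obtain matching upper and lower bounds for the long-run law of (1) at all scales (Theorem 3.1).
2. We identify exactly which singular points and smooth components carry limiting mass (Theorem 3.2). The answer depends on the noise only through its covariance at the singular points, and it can contradict the ordering by learning coefficients.
3. We give closed-form selection rules for the diffusion in two families with singular strata of arbitrary depth (Theorems 4.1 and 4.2).

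### 1.1 Related work

**Smooth manifolds of minimizers.** Katzenberger (1991) constructed the limit of a diffusion forced onto a manifold, and Z. Li, T. Wang, and Arora (2022) applied it to SGD. We use their limiting generator on the smooth part of $\mathcal M$. Hwang (1980) and LSHH describe stationary limits. Azizian et al. (2024) compare connected components of the critical set on the exponential scale. That scale does not separate the parts of one connected minimizer set.

**Singular losses with isotropic noise.** Gibbs asymptotics are governed by learning coefficients, computed by Varchenko (1976) from Newton polyhedra and by Aoyagi and Watanabe (2005) for two-layer linear networks. The closest dynamical work is Larsson (2026). It derives a candidate limit of Langevin dynamics on the zero set of an analytic potential and describes Bessel behavior at a crossing. It also notes that its methods do not immediately extend to non-symmetric diffusions. Y. Wang and Zhu (2026a, 2026b) study transition times and annealing for singular Langevin wells. These works rely on an explicit Gibbs measure, which is unavailable here.

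**Power-law exponents.** Homogeneous harmonic functions govern reflected Brownian motion at the tip of a cone (Varadhan and Williams 1985; Kwon and Williams 1991). Exponents defined by eigenvalue problems govern power-law metastability near invariant surfaces (Freidlin and Koralov 2024). Our effective dimension adapts this idea. The additional difficulty is a confining drift that diverges as $\varepsilon\to0$ and degenerates at the tip.

**Noise and symmetry in networks.** Noise drives the conserved quantities of gradient flow (Kunin et al. 2021). Noise that vanishes on an invariant subnetwork can attract SGD to it (Chen et al. 2023), and Corlouer et al. (2026) study SGD noise in deep linear networks. The effects found here occur with uniformly nondegenerate noise.

## 2 Geometric Setup and Long-Run Laws

Constants $c,C>0$ do not depend on $\varepsilon$, which is always small. We write $A\asymp B$ for $cB\le A\le CB$, and $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^N)$ for every $N$.

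### 2.1 Geometry Near a Singular Minimizer Set

A nonnegative function is *Morse–Bott* at a zero if its zero set is a manifold near that point and its Hessian is positive definite on the normal space.

**Assumption 2.1** (Conical singularities). *The loss $f\ge0$ is $C^\infty$, and $\mathcal M=f^{-1}(0)$ is compact, connected and not a single point. There is a finite nonempty set $S\subset\mathcal M$ such that:*

1. *$f$ is Morse–Bott at every point of $\mathcal M\setminus S$;*
2. *at each $z\in S$, $f$ vanishes to a finite order $k_z\ge4$;*
3. *the smooth function $\hat f(\rho,y)=\rho^{-k_z}f(z+\rho y)$ is Morse–Bott at each zero $(0,y)$ with $y\ne0$, and its zero manifold there is transverse to $\{\rho=0\}$.*

For a least-squares loss $f=\frac12|F|^2$, item 3 holds if the leading homogeneous Taylor term of $F$ at $z$ has surjective differential at each of its nonzero zeros. Other critical points of $f$ are allowed.

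We call the connected components of $\mathcal M\setminus S$ *sheets*. A sheet $a$ has dimension $n_a$, and different sheets may have different dimensions.

Let $f_z=\hat f(0,\cdot)$ be the leading Taylor term at $z$. The connected components of $f_z^{-1}(0)\cap\mathbb S^{d-1}$ are the *ends* at $z$. Each end $e$ is the set of limiting directions of one branch of $\mathcal M$ at $z$. That branch belongs to one sheet and lies in the *tube*

$$T_e=\Big\{x:\ 0<|x-z|<\rho_*,\ \operatorname{dist}\Big(\frac{x-z}{|x-z|},e\Big)<\kappa\Big\},$$

where $\kappa$ and then $\rho_*$ are fixed small enough. We obtain a finite connected graph, possibly with parallel edges. Its vertices are the singular points and the sheets, and its edges are the ends.

### 2.2 Noise and Long-Run Laws

**Assumption 2.2** (Nondegenerate noise). *The $\xi_j$ are i.i.d. On a neighborhood of $\mathcal M$, the stochastic gradient $g$ is bounded, and $D(x):=\frac12\mathbb E[g(x;\xi)g(x;\xi)^\intercal]$ is smooth and positive definite.*

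On $\mathcal M$, the matrix $2D$ is the noise covariance. The noise may have finite support, so (1) need not have a unique invariant law. Let $\mathcal P^\varepsilon$ be its transition kernel.

**Definition 2.1** (Long-run laws). Probability measures $\mu^\varepsilon$ are *long-run laws* if $\|\mu^\varepsilon\mathcal P^\varepsilon-\mu^\varepsilon\|_{\rm TV}=O(\varepsilon^\infty)$ and $\mu^\varepsilon(\mathbb R^d\setminus O)=O(\varepsilon^\infty)$ for every neighborhood $O$ of $\mathcal M$.

Invariant laws qualify whenever they concentrate near $\mathcal M$ at an exponential rate. Time averages qualify without any global hypothesis.

**Lemma 2.1** (Time averages). *Let $x_0$ be close enough to $\mathcal M$, and let $\log(1/\varepsilon)\ll\log N_\varepsilon\ll1/\varepsilon$. Then $N_\varepsilon^{-1}\sum_{j<N_\varepsilon}\operatorname{Law}(x_j)$ are long-run laws.*

Near a Morse–Bott manifold of minima, gradient flow has a smooth limit map $\Phi$ (Falconer 1983; Katzenberger 1991). It satisfies $\partial\Phi\,\nabla f=0$, and on the manifold $\partial\Phi$ is the orthogonal projection onto the tangent space. Katzenberger's generator on a sheet is the elliptic operator

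$$\mathcal G\phi=D:\nabla^2(\phi\circ\Phi).$$

## 3 The Limiting Distribution on a Singular Set of Minima

Assumptions 2.1 and 2.2 hold throughout this section, and $\mu^\varepsilon$ is any family of long-run laws. The proofs are in Appendix B. They apply equally to invariant laws of (2) that concentrate near $\mathcal M$ as in Definition 2.1.

### 3.1 The Effective Dimension of an End

Let $e$ be an end at $z$. On the cone over $e$, let $\mathcal G_e$ be Katzenberger's generator for the loss $f_z$ and the constant matrix $D(z)$. For $\theta\in e$, let $\Pi_\theta$ be the orthogonal projection onto the normal space of this cone.

**Lemma 3.1** (Effective dimension). *There is a unique real number $\delta_e$ for which the equation*

$$t\,\mathcal G_et=(\delta_e-1)\,\nabla t^\intercal D(z)\nabla t \tag{4}$$

*has a smooth positive solution $t=t_e$ on the cone that is homogeneous of degree one. It lies between the minimum and the maximum over $\theta\in e$ of*

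$$\frac{\operatorname{Tr}D(z)-\frac{k_z}{2}\operatorname{Tr}\big(\Pi_\theta D(z)\big)}{\theta^\intercal D(z)\theta}. \tag{5}$$

Equation (4) says that the radius $t_e$ evolves as a time-changed Bessel process of dimension $\delta_e$. This dimension can be negative. Formula (5) gives it exactly whenever (5) is constant on $e$, for example when the branch is a curve.

### 3.2 From Effective Dimensions to the Long-Run Law

Drift and noise balance at distance $\ell_z=\varepsilon^{1/k_z}$ from $z$. For each end $e$ joining $z$ to a sheet $a$, define

$$I_e=\int_{\ell_z}^1t^{1-\delta_e}\,dt,\qquad q_e(z\to a)=\frac{\ell_z^{-\delta_e}}{I_e},\qquad q_e(a\to z)=\frac1{I_e}. \tag{6}$$

Let $\pi=(\pi_v)$ be a positive invariant vector of the Markov chain on the graph with jump rates (6).

Set $w_z=\pi_z\log(1/\varepsilon)$ if some end at the singular point $z$ has $\delta_e=0$. Set $w_v=\pi_v$ at all other vertices. Normalize $\pi$ so that $\sum_vw_v=1$.

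**Theorem 3.1** (The long-run law at all scales).

1. *For every $z\in S$, $\ \mu^\varepsilon(B(z,\ell_z))\asymp\pi_z$.*
2. *For every sufficiently small fixed ball $B$ centered on a sheet $a$, $\ \mu^\varepsilon(B)\asymp\pi_a$.*
3. *There is $\rho_0>0$ such that, for every end $e$ joining $z$ to $a$ and uniformly in $\ell_z\le\rho\le\rho_0$,*

$$\mu^\varepsilon\big(T_e\cap\{\rho\le|x-z|\le2\rho\}\big)\asymp\frac{\rho^{\delta_e}}{I_e}\left(\pi_z\ell_z^{-\delta_e}\int_\rho^1t^{1-\delta_e}dt+\pi_a\int_{\ell_z}^{2\rho}t^{1-\delta_e}dt\right). \tag{7}$$

By the Markov chain tree formula, $\pi_v$ is proportional to a sum over the spanning trees directed toward $v$, each weighted by the product of its rates (Freidlin and Wentzell 2012, Chapter 6, Lemma 3.1). Hence $w_v\asymp\varepsilon^{\lambda_v}\log^{j_v}(1/\varepsilon)$, with exponents given by a finite calculation. Either $w_v\to0$ or $w_v\asymp1$. In the second case we call $v$ *selected*.

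### 3.3 The Limiting Measure and Its Prefactor

**Theorem 3.2** (Selection).

1. *Every weak limit point of $\mu^\varepsilon$ gives positive mass to exactly the selected singular points and sheets. On a selected sheet it has a smooth positive density $p$ with $\mathcal G^*p=0$.*
2. *If the only selected vertex is a singular point, then $\mu^\varepsilon$ converges to the point mass there.*
3. *Suppose that the only selected vertex is a sheet $a$, and that $a$ lies on no cycle of the graph. Then $\mu^\varepsilon\to p\,d\mathcal M$. Here $p$ is the unique probability density on $a$ such that $\int p\,\mathcal G\phi\,d\mathcal M=0$ for all smooth $\phi$ that are constant near the tip of each branch. Along an end $e$ at $z$,*
$$p(x)\asymp|x-z|^{\delta_e-n_a}.$$

Two consequences follow directly from (6). First, stationarity at $a$ gives

$$q_e(z\to a)\,\pi_z\le C\pi_a. \tag{8}$$

If $\delta_e>0$, then $q_e(z\to a)$ grows polynomially in $1/\varepsilon$. Thus *one end of positive effective dimension prevents a singular point from being selected*.

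Second, when the graph is a tree, detailed balance gives $\pi_z/\pi_a=\varepsilon^{\delta_e/k_z}$ along every edge. Suppose, for instance, that there is one sheet and each singular point has one end. The sheet is selected if all $\delta_e$ are positive. Otherwise the selected vertices are the singular points minimizing $\delta_e/k_z$.

Item 3 also describes the prefactor in (3). Define $\partial_r^2V$ by the Riccati equation of LSHH. Its inverse $\Sigma$ then solves $\partial_r^2f\,\Sigma+\Sigma\,\partial_r^2f=2D^\perp$, where $D^\perp$ is the normal block of $D$. The eigenvalues of $\partial_r^2V$ therefore have order $|x-z|^{k_z-2}$, and

$$c_0(x)\asymp|x-z|^{\delta_e-\delta_e^{\rm iso}},\qquad \delta_e^{\rm iso}:=d-\tfrac{k_z}2(d-n_a).$$

### 3.4 Isotropic Noise and Two Examples

Suppose that $D(z)$ is a multiple of the identity at each singular point, with no restriction elsewhere. Then (5) gives $\delta_e=\delta_e^{\rm iso}$. The chain satisfies detailed balance with $\pi_z\propto\varepsilon^{d/k_z}$ and $\pi_a\propto\varepsilon^{(d-n_a)/2}$. These are the orders of the Gibbs masses, so SGD selects the same singular points and sheets as Langevin dynamics.

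**Example 3.1** (Arbitrarily small anisotropy). Let $f=f_1f_2$, where $f_i\ge0$ is Morse–Bott along its zero set, a compact connected manifold $\mathcal M_i$ of dimension $n_i\ge2$. Suppose that $n_1+n_2=d$ and that the manifolds meet, with orthogonal tangent spaces at every crossing. At each crossing, let $D$ act as the scalar $D_i$ on the tangent space of $\mathcal M_i$. Then $k_z=4$, and (5) gives

$$\delta_1=\frac{n_1D_1-n_2D_2}{D_1},\qquad\delta_2=\frac{n_2D_2-n_1D_1}{D_2}.$$

If $n_1D_1>n_2D_2$, all of the mass goes to the smooth part of $\mathcal M_1$, even when $\mathcal M_1$ has the smaller dimension. If $n_1D_1=n_2D_2$, it all goes to the crossings. For $n_1=n_2$, Langevin dynamics therefore concentrates at the singular points, while any difference between $D_1$ and $D_2$ leaves them with no mass.

**Example 3.2** (Losing a strictly more singular point). In the plane, let

$$f=\tfrac12\big(x_2(x_2^2-x_1^2)+|x|^4\big)^2.$$

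The minimizer set consists of three petals meeting at the origin, where $k_0=6$. The learning coefficient is $1/3$ at the origin and $1/2$ elsewhere.

Take $D(0)=\operatorname{diag}(1,s)$. The four diagonal ends have $\delta_e=-1$, and the two horizontal ends have $\delta_e=1-2s$. For $s\ge1/2$, the law $\mu^\varepsilon$ converges to the point mass at the origin. For $s<1/2$, the origin receives no limiting mass, and

$$\mu^\varepsilon\big(B(0,\varepsilon^{1/6})\big)\asymp\varepsilon^{(1-2s)/6}.$$

## 4 Selection Among Nonisolated Singularities

We next treat two families whose singular strata are nested. Their minimizer sets are unbounded, so we add weight decay of order $\varepsilon$:

$$dX_t=-\big(\nabla f(X_t)+\varepsilon X_t\big)dt+\sqrt{2\varepsilon D}\,dB_t. \tag{9}$$

Here $D$ is constant and positive definite. In both families (9) has a unique invariant law $\mu^\varepsilon$, and $\mathbb E$ denotes expectation under it. For $D=I$, this law is the Gibbs measure with a standard Gaussian prior. The proofs are in Appendix C.

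### 4.1 A Noise-Weighted Learning Coefficient

Let $f=\sum_jc_jx^{\beta_j}$ be a finite sum, where $c_j>0$ and each $\beta_j\ne0$ is a multi-index with even entries. Define

$$\Delta=\{\alpha\in[0,\infty)^d:\ \langle\beta_j,\alpha\rangle\ge1\text{ for all }j\},\qquad\lambda_D=\min_{\alpha\in\Delta}\sum_iD_{ii}\alpha_i.$$

Let $\Delta_D$ be the set of minimizers of this linear program.

**Theorem 4.1** (Weighted Newton polyhedron formula). *Put $\alpha_i(x)=\log|x_i|/\log\varepsilon$. Then*

$$\left|\frac{\mathbb Ef}{\varepsilon}-\lambda_D\right|+\mathbb E\operatorname{dist}\big(\alpha(X),\Delta_D\big)\le\frac C{\log(1/\varepsilon)}.$$

*If $\Delta_D=\{\alpha^*\}$, then every weak limit point of $\mu^\varepsilon$ is carried by the stratum on which $x_i=0$ exactly when $\alpha_i^*>0$.*

For $D=I$, $\lambda_D$ is the classical Newton polyhedron value of the learning coefficient. Every vertex of $\Delta$ is the unique minimizer for some diagonal $D$.

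### 4.2 Two-Layer Linear Networks

Let $x=(Y,Z)\in\mathbb R^{m\times h}\times\mathbb R^{h\times n}$, with $h\le\min(m,n)$. Let $f$ be any positive definite quadratic form in $YZ$. This includes regression with zero target and any nonsingular input covariance. The irreducible components of $\mathcal M=\{YZ=0\}$ are the closures of

$$\mathcal M_p=\{YZ=0,\ \operatorname{rank}Y=p,\ \operatorname{rank}Z=h-p\},\qquad0\le p\le h.$$

Let $D$ act as the scalar $D_Y$ on $Y$ and as $D_Z$ on $Z$.

**Theorem 4.2** (The noise ratio selects the ranks). *Assume that $D_Y(m-p)\ne D_Z(n-q)$ for all integers $p,q\ge0$ with $p+q<h$. Then every weak limit point of $\mu^\varepsilon$ is carried by $\mathcal M_{p^*}$, where*

$$p^*=\#\big\{1\le p\le h:\ D_Y(m-p+1)>D_Z(n-h+p)\big\}.$$

The hypothesis excludes finitely many ratios $D_Z/D_Y$. Every value $p^*\in\{0,\dots,h\}$ occurs on an open set of ratios.

For $m=n=h$, the learning coefficient on $\mathcal M_p$ is $\frac12\big(h^2-p(h-p)\big)$, which favors $p\approx h/2$. If $D_Z/D_Y<1/h$, however, the dynamics selects $\mathcal M_h$, where this coefficient is largest.

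## 5 Discussion: Time Scales and Scope

**A heuristic dynamical reading.** The rates (6) suggest a picture in units of $\varepsilon^{-2}$ iterations. SGD explores a sheet in one such unit. A singular point whose ends all have negative dimension holds it for about $\varepsilon^{\max_e\delta_e/k_z}$ units, although leaving requires no increase in loss of order one. We have proved statements about long-run mass, not about these transition times.

**What is not covered.** When several vertices are selected, their masses are determined only up to constants. Uniqueness of the limit is proved only in cases 2 and 3 of Theorem 3.2. Section 4 concerns the diffusion and two specific families. General nonisolated singularities remain open, as does noise that degenerates on $\mathcal M$.

## 6 Conclusion

On a smooth manifold of minimizers, nondegenerate noise changes a positive density. On a singular set, it decides which minimizers keep any mass. For conical singularities, the decision is made by the finite chain (6), built from the leading Taylor terms of the loss and the noise covariances at the singular points. The learning-coefficient rule is its isotropic case.

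## References

Hoffman, A. J. (1952). "On approximate solutions of systems of linear inequalities". In: *Journal of Research of the National Bureau of Standards* 49.

Varchenko, A. N. (1976). "Newton polyhedra and estimation of oscillating integrals". In: *Functional Analysis and Its Applications* 10.

Hwang, C.-R. (1980). "Laplace's method revisited: weak convergence of probability measures". In: *The Annals of Probability* 8.

Falconer, K. J. (1983). "Differentiation of the limit mapping in a dynamical system". In: *Journal of the London Mathematical Society* 27.

Varadhan, S. R. S. and R. J. Williams (1985). "Brownian motion in a wedge with oblique reflection". In: *Communications on Pure and Applied Mathematics* 38.

Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Bru, M.-F. (1991). "Wishart processes". In: *Journal of Theoretical Probability* 4.

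Katzenberger, G. S. (1991). "Solutions of a stochastic differential equation forced onto a manifold by a large drift". In: *The Annals of Probability* 19.

Kwon, Y. and R. J. Williams (1991). "Reflected Brownian motion in a cone with radially homogeneous reflection field". In: *Transactions of the American Mathematical Society* 327.

Revuz, D. and M. Yor (1999). *Continuous Martingales and Brownian Motion*. 3rd ed. Springer.

Aoyagi, M. and S. Watanabe (2005). "Stochastic complexities of reduced rank regression in Bayesian estimation". In: *Neural Networks* 18.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Freidlin, M. I. and A. D. Wentzell (2012). *Random Perturbations of Dynamical Systems*. 3rd ed. Springer.

Du, S. S., W. Hu, and J. D. Lee (2018). "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced". In: *NeurIPS*.

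Kunin, D., J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka (2021). "Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics". In: *ICLR*.

Li, Z., T. Wang, and S. Arora (2022). "What happens after SGD reaches zero loss? A mathematical framework". In: *ICLR*.

Chen, F., D. Kunin, A. Yamamura, and S. Ganguli (2023). "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks". In: *NeurIPS*.

Azizian, W., F. Iutzeler, J. Malick, and P. Mertikopoulos (2024). "What is the long-run distribution of stochastic gradient descent? A large deviations analysis". In: *ICML*.

Freidlin, M. and L. Koralov (2024). "Metastability in parabolic equations and diffusion processes with a small parameter". arXiv:2403.12333.

Corlouer, G., A. Semler, A. Strang, and A. Gietelink Oldenziel (2026). "Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks". arXiv:2604.06366.

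Larsson, M. (2026). "Langevin dynamics along the zero set of real-analytic potentials". arXiv:2608.09840.

Wang, Y. and L. Zhu (2026a). "An Eyring–Kramers formula for singular wells". arXiv:2611.14603.

Wang, Y. and L. Zhu (2026b). "Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing". arXiv:2612.04186.

Li, X., Z. Shen, Y.-P. Hsieh, and N. He. "Minima selection in stochastic optimization: A long-time, small-stepsize perspective". Manuscript (LSHH).

## A Auxiliary Results on the Geometry and the Long-Run Laws

When one singular point or end is fixed, we put $z=0$ and write $k,\ell,\delta$ for $k_z,\ell_z,\delta_e$.

### A.1 Scale-Invariant Estimates

By transversality, $\nabla_y^2\hat f$ has the same rank as the full Hessian of $\hat f$ at each zero $(0,y)$ with $y\neq0$. Near these points, the zero manifold of $\hat f$ is therefore a normally attracting manifold of equilibria for the vector field $(0,-\nabla_y\hat f)$. The limit map of such a field is smooth (Falconer 1983). Writing it as $(\rho,\hat\Phi(\rho,y))$, we have

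$$\Phi(\rho y)=\rho\,\hat\Phi(\rho,y)\qquad(\rho>0),$$

and $\hat\Phi(0,\cdot)$ is the limit map for $f_z$. Transversality also shows that $(\rho^{-1}\mathcal M)\cap\mathbb S^{d-1}$ is a smooth $O(\rho)$ deformation of the union of the ends.

For $|y|=1$ and small $\rho$, we have $|\nabla_y\hat f|^2\asymp\hat f$. Near the zero manifold this is the Morse–Bott condition. Away from it, this follows from Euler's identity $y\cdot\nabla f_z=kf_z$. Hence, near $0$,

$$|\nabla f|^2\asymp|x|^{k-2}f,\qquad|\nabla^jf|\le C|x|^{k-j}\quad(0\le j\le3). \tag{10}$$

Moreover, $f\ge c|x|^k$ in $B(0,\rho_*)$ outside the tubes. We fix a compact neighborhood $\Omega$ of $\mathcal M$ that contains no other critical point and on which Assumption 2.2 holds.

Let $\widetilde T_e$ be the tube of aperture $3\kappa$. We take $\kappa$ and $\rho_*$ so small that these tubes are disjoint, $\Phi$ is defined on them, and each branch of $\mathcal M$ lies within aperture $\kappa/2$.

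Extend the function $t_e$ of Lemma 3.1 to a smooth positive function on $\mathbb R^d\setminus\{0\}$ that is homogeneous of degree one. On $\widetilde T_e$ put

$$\tau=\tau_e=t_e\circ\Phi,\qquad\Gamma=\nabla\tau^\intercal D\nabla\tau.$$

Then

$$\nabla\tau\cdot\nabla f=0,\qquad\tau\asymp|x|,\qquad\Gamma\asymp1,\qquad|\nabla^j\tau|\le C|x|^{1-j}\quad(j\le3), \tag{11}$$

$$\big|\tau\,D:\nabla^2\tau-(\delta-1)\Gamma\big|\le C\Big(|x|+\sqrt{f/|x|^k}\Big). \tag{12}$$

To check these bounds, use $\tau(\rho y)=\rho\,t_e(\hat\Phi(\rho,y))$. At $\rho=0$, the function $t_e\circ\hat\Phi$ is positive and homogeneous of degree one, so its gradient is nonzero. This gives (11). The expression inside the absolute value in (12) is smooth in $(\rho,y)$ and vanishes for $\rho=0$, $y\in e$, by (4). Finally, $\operatorname{dist}(y,e)\le C(\rho+\hat f^{1/2})$ for $|y|=1$ in the tube.

### A.2 Proof of Lemma 2.1

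Taylor's formula and Hoeffding's lemma give, for a small fixed $b>0$ and $x\in\Omega$,

$$\mathbb E_x\exp\Big(\frac{b\,(f(x_1)-f(x))}\varepsilon\Big)\le\exp\Big(-\frac b2|\nabla f(x)|^2+C\varepsilon\Big).$$

Thus $\Psi=\exp(bf/\varepsilon)$ satisfies $\mathcal P^\varepsilon\Psi\le(1-c_\eta)\Psi+2\exp(b\eta/\varepsilon)$ on $\Omega$, for every fixed $\eta>0$.

Choose $f(x_0)<\eta_0<\min_{\partial\Omega}f$, and let $T$ be the exit time from $\Omega\cap\{f\le\eta_0\}$. By induction,

$$\mathbb E[\Psi(x_j);\,j\le T]\le(1-c_\eta)^j\Psi(x_0)+C_\eta\exp(b\eta/\varepsilon).$$

Steps have size $O(\varepsilon)$, so $f(x_T)>\eta_0$. Taking $\eta<\eta_0$ gives $\mathbb P(T\le N_\varepsilon)\le N_\varepsilon\exp(-c/\varepsilon)$. For $j\ge\varepsilon^{-2}$, the same bound gives $\mathbb P(f(x_j)\ge2\eta,\ j\le T)\le C_\eta\exp(-b\eta/\varepsilon)$.

Since $1/N_\varepsilon=O(\varepsilon^\infty)$, the averages concentrate as required. One further step changes them by at most $2/N_\varepsilon$ in total variation. $\square$

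## B Proofs for Section 3

Write $\mu=\mu^\varepsilon$ and $L^\varepsilon=\varepsilon^{-2}(\mathcal P^\varepsilon-I)$. Taylor's formula gives, for $x\in\Omega$,

$$L^\varepsilon\psi(x)=D:\nabla^2\psi-\varepsilon^{-1}\nabla f\cdot\nabla\psi+O\Big(\varepsilon\sup_{B(x,C\varepsilon)}|\nabla^3\psi|\Big). \tag{13}$$

For every fixed neighborhood $O$ of $\mathcal M$, Definition 2.1 gives

$$\int_OL^\varepsilon\psi\,d\mu=O(\varepsilon^\infty)\qquad\text{uniformly over }\|\psi\|_\infty\le\varepsilon^{-C}. \tag{14}$$

Here $\psi$ only needs to be defined near $\overline O$. Apart from concentration near $\mathcal M$, these are the only properties of $\mu$ that we use.

### B.1 Proof of Lemma 3.1

Write $\mathcal G_e(|y|^s\phi(\theta))=|y|^{s-2}\mathcal G_{e,s}\phi(\theta)$, where $\theta=y/|y|$. The operator $\mathcal G_{e,s}$ is elliptic on the compact connected manifold $e$, or is a number if $e$ is a point. Its principal eigenvalue $\Lambda(s)$ is simple. Hence $\Lambda$ and a positive eigenfunction $\phi_s$ depend smoothly on $s$, with $\Lambda(0)=0$ and $\phi_0=1$. Evaluation at a minimum of $\phi_s$ gives

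$$\Lambda(s)\ge\min_e\mathcal G_{e,s}1\ge cs^2-C|s|.$$

If $\Lambda'(0)\ne0$, then $\Lambda$ has a zero $s\ne0$, and $t=|y|\phi_s^{1/s}$ solves (4) with $\delta=2-s$. If $\Lambda'(0)=0$, differentiation at $s=0$ gives $\mathcal G_e(\log|y|+\partial_s\phi_s|_{s=0})=0$. The exponential of this function solves (4) with $\delta=2$.

Now let $u$ be any smooth positive function on the cone that is homogeneous of degree one. Put

$$\delta_u=1+\frac{u\,\mathcal G_eu}{\nabla u^\intercal D(0)\nabla u}.$$

This is unchanged when $u$ is multiplied by a positive constant. Some multiple of $u$ touches $t$ from above. At a contact point the values and gradients agree, so ellipticity gives $\delta_u\ge\delta$ there. Touching from below gives the opposite inequality at some point. Thus $\min\delta_u\le\delta\le\max\delta_u$, which proves uniqueness.

It remains to compute $\delta_u$ for $u=|y|$. The function $v=|y|^2-|\hat\Phi(0,y)|^2$ and its gradient vanish on the cone, and $\nabla v\cdot\nabla f_z=2kf_z$. Differentiating twice on the cone gives

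$$\nabla^2v\,\nabla^2f_z+\nabla^2f_z\,\nabla^2v=2k\nabla^2f_z.$$

Therefore $\nabla^2v=k\Pi_\theta$, and $\mathcal G_e|y|^2=2\operatorname{Tr}D(0)-k\operatorname{Tr}(\Pi_\theta D(0))$. The chain rule also gives $\mathcal G_e|y|^2=2\delta_u\,\theta^\intercal D(0)\theta$. Hence $\delta_u$ equals (5). $\square$

### B.2 A Harnack Inequality Uniform in the Stepsize

We use a Hopf-type barrier for which the large drift has a favorable sign.

**Lemma B.1.** *Fix $K\ge1$ and $\eta>0$, and let $\varepsilon^{1/2}\le\rho\le K$. Let $u$ be smooth on an open ball in $\Omega$, with $\{u\ge0\}$ compact. On this set, suppose that $|\nabla^ju|\le K\rho^{-j}$ for $0\le j\le3$, and that*

$$h:=-\rho^2\varepsilon^{-1}\nabla f\cdot\nabla u\ge-K.$$

*Then, with $E=\{u>0,\ \rho|\nabla u|<\eta\}$,*

$$\int_{\{u\ge\eta\}}(1+h_+)\,d\mu\le C_{K,\eta}\,\mu(E)+O(\varepsilon^\infty).$$

*Proof.* Let $H(u)=\exp(-N/u)$ on $\{u>0\}$, extended by zero. For $N\ge4K$ we have $H''\ge NH'/(2u^2)$. The first two terms of (13), applied to $H(u)$ and multiplied by $\rho^2$, are therefore at least

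$$H'(u)\big(cNu^{-2}\rho^2|\nabla u|^2+h_+-CK\big).$$

For $N$ large, this is at least $H'(u)(2u^{-2}+h_+)-C\mathbf 1_E$.

Next consider the remainder in (13), also multiplied by $\rho^2$. Over a distance $C\varepsilon$, the function $u_+$ changes by $O(\varepsilon^{1/2})$. Where $u\ge\varepsilon^{1/8}$, the remainder is thus at most $C\varepsilon^{1/2}H'(u)u^{-4}\le H'(u)u^{-2}$. Elsewhere it is $O(\varepsilon^\infty)$, because $H$ vanishes to infinite order at zero. Now apply (14). $\square$

Put $W=1+f/\varepsilon$ and $d_S(y)=\operatorname{dist}(y,S)$.

**Lemma B.2.** *There is $r>0$ such that, for all fixed $r'>0$ and $R\ge1$, the following hold up to additive errors $O(\varepsilon^\infty)$:*

1. *$\int_{B(y,rd_S(y))}W\,d\mu\le C\mu\big(B(y,r'd_S(y))\big)$ for all $y\in\mathcal M$ with $d_S(y)\ge\varepsilon^{1/2}$;*
2. *$\mu(B(z,R\ell_z))\le C\mu(B(y,r'\ell_z))$ for all $z\in S$ and $|y-z|\le R\ell_z$.*

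*Proof.* For item 1, let $\rho=d_S(y)$, and let $k$ be the order of a nearest singular point. Consider

$$F_y(v)=\rho^{-2}|\Phi(y+\rho v)-y|^2+\rho^{-k}f(y+\rho v).$$

By Section A.1 and compactness, these functions are uniformly bounded in $C^3$ on a fixed ball $|v|<r_0$. They vanish with their gradients at $0$, and their Hessians there are uniformly positive definite. After decreasing $r_0$, we have $F_y\asymp|v|^2$ and $|\nabla F_y|\ge c|v|$.

Apply Lemma B.1 to $u(x)=b-F_y((x-y)/\rho)$, with $b>0$ fixed and small. Then $u\ge b/2$ on a ball $B(y,r\rho)$, and $E\subset B(y,r'\rho)$ for $\eta$ small. Since $\partial\Phi\,\nabla f=0$, we also have $h=\rho^{2-k}|\nabla f|^2/\varepsilon\ge cf/\varepsilon$.

For item 2, take $\rho=\ell_z$ and $u=9R^2-|x-y|^2/\ell_z^2$. Now $h$ is bounded, by (10). $\square$

The radius $r$ does not depend on $\kappa$, so we may assume $\kappa\ll r$. Define

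$$m_z=\mu(B(z,\ell_z)),\qquad m_e(\rho)=\mu\big(T_e\cap\{\rho\le|x-z|\le2\rho\}\big).$$

Let $m_a$ be the mass of one fixed ball $B(y,rd_S(y))$ with $y\in a$.

Each shell of a tube is covered by boundedly many balls from Lemma B.2. Because $e$ is connected, any two of them are linked by a chain of bounded length, in which a smaller concentric copy of each ball lies in the next ball. Similar chains link fixed balls on one sheet. Up to additive errors $O(\varepsilon^\infty)$, and for $c\ell_z\le\rho,\rho'\le\rho_*/2$, we obtain

$$m_e(\rho)\asymp m_e(\rho')\ \text{ if }\rho\asymp\rho',\qquad m_e(\ell_z)\asymp m_z\asymp\mu(B(z,R\ell_z)),\qquad m_e(\rho)\asymp m_a\ \text{ for fixed }\rho. \tag{15}$$

In the same sense, $m_e(\rho)$ is comparable to the integral of $W$ over its shell. It is also comparable to $\mu(B(y,r'\rho))$, for small fixed $r'$ and any $y\in\mathcal M\cap T_e$ with $|y-z|\asymp\rho$.

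### B.3 The Mass Outside the Tubes

**Lemma B.3.** *The masses $m_z$, $m_a$ and $m_e(\rho)$ in (15) are all at least $\varepsilon^C$, so the additive errors there can be dropped. For every $M$ and $\ell_z\le\rho\le\rho_*/2$,*

$$\mu\Big(\{\rho\le|x-z|\le2\rho\}\setminus\bigcup_eT_e\Big)\le C_M(\ell_z/\rho)^Mm_z. \tag{16}$$

*Proof.* For $x\in\Omega$ with nearest singular point $z'$, put

$$\sigma=|x-z'|+\ell_{z'},\qquad \gamma=\sigma^{k_{z'}-2},\qquad b^2=\frac{\gamma}{f+\varepsilon}.$$

By (10) and the Morse–Bott condition,

$$c/\sigma\le b\le C\varepsilon^{-1/2},\qquad|\nabla f|\le C\gamma\sigma,\qquad|\nabla^jW|\le CWb^j\quad(j\le3).$$

Also $|\nabla f|^2\ge c\gamma f$ wherever $f\ge\varepsilon$.

Fix $z$ and $s\ge0$. Let $\omega=(|x-z|^2+\ell_z^2)^{-s/2}$ and $\psi=\omega W^N$. Then $|\nabla^j\omega|\le C_s\omega\sigma^{-j}$ and $|\nabla^j\psi|\le C\psi b^j$ for $j\le3$. Both $\psi$ and $b$ change by bounded factors over distances $C\varepsilon$. The second-order term and the remainder in (13) are thus at most $C\psi b^2=C\gamma\psi/(\varepsilon W)$.

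For the drift term,

$$\nabla f\cdot\nabla\psi\ge\psi\Big(\frac{N|\nabla f|^2}{f+\varepsilon}-C_s\gamma\Big).$$

For all sufficiently large $N$, it follows that $L^\varepsilon\psi\le\varepsilon^{-1}\gamma\psi(-1+C/W)$. By (14), there is $K=K(s,N)$ such that

$$\int_\Omega\gamma\omega W^Nd\mu\le C\int_{\Omega\cap\{W\le K\}}\gamma\omega\,d\mu+O(\varepsilon^\infty). \tag{17}$$

The set $\Omega\cap\{W\le K\}$ is covered by the balls $B(z',R\ell_{z'})$ for some $R=R(K)$, the dyadic shells of the tubes, and finitely many fixed balls on the sheets. There are $O(\log(1/\varepsilon))$ such pieces.

Take $s=0$. Since $\gamma\ge\varepsilon$, one piece has mass at least $\varepsilon^2$. The graph is connected, so $O(\log(1/\varepsilon))$ applications of (15) lead from this piece to any other. This proves the first assertion.

Iterating (15) now gives a constant $A$, independent of $s$ and $N$, such that

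$$c(\ell/\rho)^Am_z\le m_e(\rho)\le C(\rho/\ell)^Am_z. \tag{18}$$

Choose $s>A+k$ so large that $\ell^{k-2-s}m_z\ge1$. Summing over the pieces bounds the right side of (17) by $C\ell^{k-2-s}m_z$. On the set in (16), we have $\gamma\omega W^N\ge c\rho^{k-2-s}(\rho/\ell)^{kN}$. Taking $N$ large proves (16). $\square$

### B.4 The Flux Through an End

Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\zeta'>0$ on $(1,2)$. Fix $\rho_1\ll\rho_*$. The outward flux through $e$ is

$$J_e=\int_{T_e}L^\varepsilon\big[\zeta(\tau_e/\rho_1)\big]\,d\mu.$$

The integrand is supported where $|x-z|\asymp\rho_1$.

On a thin neighborhood of $\mathcal M$, consider the smooth function equal to $1$ near $z$, to $1-\zeta(\tau_e/\rho_1)$ in the tubes at $z$, and to $0$ elsewhere. For a sheet $a$, consider the function equal to $\zeta(\tau_e/\rho_1)$ in its tubes, to $1$ near the rest of $a$, and to $0$ elsewhere. Applying (14) to these functions gives

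$$\sum_{e\text{ at }v}J_e=O(\varepsilon^\infty)\qquad\text{for every vertex }v. \tag{19}$$

Fix an end and put $P(\rho)=\rho^{-\delta}m_e(\rho)$. Let $\nu$ be the image under $\tau$ of the measure $\Gamma\tau^{1-\delta}\mathbf 1_{T_e}\mu$. For $\ell\le\rho\le\rho_1$ and every interval $I\subset[\rho,4\rho]$ of length at least $\rho/4$,

$$\nu(I)\asymp\rho P(\rho). \tag{20}$$

Indeed, $\tau^{-1}(I)$ lies in boundedly many shells and contains a ball of radius $c\rho$ centered on $\mathcal M$.

**Lemma B.4.** *Let $\ell\le\rho\le\rho_1$. Let $\beta$ be smooth and supported in $[\rho,4\rho]$, with $|\beta^{(j)}|\le\rho^{-j}$ for $0\le j\le2$. Then*

$$\Big|J_e\int t^{1-\delta}\beta\,dt-\int\beta'\,d\nu\Big|\le C\Big(\rho+\frac\ell\rho\Big)P(\rho).$$

*Proof.* Put $G(t)=\int_0^ts^{1-\delta}\beta(s)\,ds$. Let $\chi$ be a smooth cutoff, homogeneous of degree zero, equal to $1$ within aperture $2\kappa$ and supported within aperture $3\kappa$. Apply (14) to

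$$\psi=\chi\cdot\big(G(\tau)-G(\infty)\zeta(\tau/\rho_1)\big).$$

This function is supported in $\widetilde T_e\cap\{c\rho\le|x|\le C\rho_1\}$.

On $T_e$, the second term contributes $-G(\infty)J_e$. For the first term, use (11)–(13), the identity $G''+(\delta-1)G'/t=t^{1-\delta}\beta'$, and the bound $\sqrt{f/\rho^k}\le W\ell/\rho$. They give

$$L^\varepsilon G(\tau)=\Gamma\tau^{1-\delta}\beta'(\tau)+O\big(\rho^{-\delta}(\rho+W\ell/\rho)\big),$$

with the error supported where $|x|\asymp\rho$. The integral of $W$ over that part of $T_e$ is at most $Cm_e(\rho)$, so this error has the required size.

Outside $T_e$, estimates (10) and (11) give $|L^\varepsilon\psi|\le C\rho^{-\delta}(|x|/\ell)^k$. Sum (16) over the dyadic shells with $|x|\ge c\rho$, bounding the mass inside radius $\ell$ by $m_z$. For $M$ large, the contribution is at most $C\rho^{-\delta}(\ell/\rho)^{A+1}m_z$. By (18), this is at most $C(\ell/\rho)P(\rho)$. $\square$

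**Lemma B.5** (Flux in terms of masses). *There is a constant $R$ such that, whenever $R\ell\le u$ and $2u\le v\le1/(2R)$,*

$$J_e\int_u^{2v}t^{1-\delta}dt=A_1P(u)-A_2P(v)$$

*for some numbers $A_1,A_2\in[c,C]$.*

*Proof.* Put

$$\beta_0(t)=\zeta(t/u)-\zeta(t/v),\qquad\beta_\pm(t)=\beta_0(t)\exp\big(\pm K(t-\ell/t)\big),$$

with $R\ge\max(2K,2/\rho_1)$. On $[u,2v]$ we have $K(t+\ell/t)\le1$. Hence $t^j\beta_\pm^{(j)}$ is bounded for $j\le2$, independently of $K$ and $R$. Also,

$$I_\pm:=\int t^{1-\delta}\beta_\pm\,dt\asymp\int_u^{2v}t^{1-\delta}dt.$$

Split $\beta_\pm$ by a dyadic partition of unity. Lemma B.4, (15) and (20) give

$$\Big|J_eI_\pm-\int\beta_\pm'\,d\nu\Big|\le C_1\int_{[u,2v]}(1+\ell/t^2)\,d\nu, \tag{21}$$

with $C_1$ independent of $K$ and $R$. On the other hand,

$$\beta_\pm'=\beta_0'\exp\big(\pm K(t-\ell/t)\big)\pm K(1+\ell/t^2)\beta_\pm.$$

Choose $K=3C_1$. On $[2u,v]$ we have $\beta_\pm\ge1/3$, so the last term absorbs the part of the error in (21) coming from that interval. The error from $[u,2u]\cup[v,2v]$ is at most $CR^{-1}(P(u)+P(v))$.

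By (20), the term containing $\beta_0'$ contributes a positive amount comparable to $P(u)$ and a negative amount comparable to $P(v)$. For $R$ large, we conclude that

$$J_eI_+\ge cP(u)-CP(v),\qquad J_eI_-\le CP(u)-cP(v).$$

After adjusting the constants, both bounds hold with $\int_u^{2v}t^{1-\delta}dt$ in place of $I_\pm$. Interpolating between the two pairs of coefficients gives $A_1$ and $A_2$. $\square$

### B.5 Proof of Theorem 3.1

Apply Lemma B.5 with $u=R\ell$ and $v=1/(2R)$. By (15), $P(u)\asymp\ell^{-\delta}m_z$ and $P(v)\asymp m_a$. Therefore

$$J_e=\tilde q_e(z\to a)\,m_z-\tilde q_e(a\to z)\,m_a\qquad\text{with }\tilde q_e\asymp q_e.$$

By (19), corrections of size $O(\varepsilon^\infty)$ along a spanning tree make the flow $J$ exactly divergence-free. By Lemma B.3, these corrections can be absorbed into $\tilde q$ without changing its order. Thus $(m_v)$ is invariant for a chain with rates comparable to (6).

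The tree formula expresses an invariant vector through sums of products of rates. It follows that $m_v\asymp\vartheta\,\pi_v$ for a common factor $\vartheta=\vartheta(\varepsilon)>0$.

Next apply Lemma B.5 to the pairs $(u,\rho)$ and $(\rho,v)$, where $2u\le\rho\le\rho_0:=v/2$. Eliminating $J_e$ gives

$$P(\rho)\asymp\frac1{I_e}\Big(P(u)\int_\rho^1t^{1-\delta}dt+P(v)\int_\ell^{2\rho}t^{1-\delta}dt\Big).$$

This is (7) with $m$ in place of $\pi$. It extends to $\ell\le\rho\le2u$ by (15).

It remains to show that $\vartheta\asymp1$. The second term of (7) is at most $C\rho^2\pi_a$. If $\delta>0$, the first term is at most $C\rho^{\min(\delta,1)}\pi_a$, by (8). If $\delta\le0$, it is comparable to $(\rho/\ell)^\delta\pi_z$. Sum over dyadic shells and use (16). For each fixed $\rho\le\rho_0$ and all small $\varepsilon$,

$$c\,\vartheta w_z\le\mu(B(z,\rho))\le C\vartheta\,(w_z+\rho^c), \tag{22}$$

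with constants independent of $\rho$. The logarithm in $w_z$ comes from the shells of an end with $\delta=0$.

Finitely many balls on the sheets cover the rest of $\mathcal M$. Hence $1\asymp\vartheta\sum_vw_v=\vartheta$, and all three assertions follow. $\square$

### B.6 Proof of Theorem 3.2

The laws $\mu^\varepsilon$ are tight, and every limit point $\mu_0$ is supported on $\mathcal M$. By (22), $\mu_0$ has an atom at $z$ exactly when $z$ is selected. By Theorem 3.1(2), it charges exactly the selected sheets.

For $\phi\in C_c^\infty(a)$, apply (14) to $\phi\circ\Phi$. The drift term vanishes, so $\int\mathcal G\phi\,d\mu_0=0$. Elliptic regularity and the classical Harnack inequality give a smooth positive density on each selected sheet. This proves items 1 and 2.

In item 3, removing any end of $a$ disconnects the graph. Summing the balance relations (19) over one side gives $J_e=O(\varepsilon^\infty)$. In the limit,

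$$\int_{\mathcal M\cap T_e}p\,\mathcal G\big[\zeta(t_e/\rho_1)\big]\,d\mathcal M=0.$$

Together with $\mathcal G^*p=0$, this is the stated identity.

Lemma B.5 now gives $P(\rho)\asymp1$, so a shell of radius $\rho$ has $\mu_0$-mass comparable to $\rho^\delta$. By Section A.1, the coefficients of $\rho^2\mathcal G^*$ on rescaled shells are uniformly smooth and elliptic. Harnack's inequality therefore holds there with a uniform constant, and $p\asymp\rho^{\delta-n_a}$.

For uniqueness, let $p_1,p_2$ be two probability densities satisfying the identity. Both are smooth and positive. Their ratio $h=p_2/p_1$ solves an elliptic equation with no zeroth-order term, so it obeys the maximum principle.

We first show that $h$ has a limit in $[0,\infty]$ along each end. Suppose that its lower limit $l$ is finite. For $\eta>0$, the solution $p_2-(l-\eta)p_1$ is positive near the tip. Harnack's inequality gives $h\le l+C\eta$ on a sequence of whole cross-sections approaching the tip. The maximum principle extends this bound between them. Hence $h\to l$.

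If $h$ is not constant, choose $t\in(\inf h,\sup h)$ different from all of these limits. The function $u=(p_2-tp_1)_+$ is a maximum of two solutions, so $\mathcal G^*u$ is a nonnegative measure. Near each tip, $u$ equals either $0$ or $p_2-tp_1$, and both have zero flux.

It follows that $\int u\,\mathcal G\phi\,d\mathcal M=0$ for every nonnegative $\phi\in C_c^\infty(a)$ equal to $1$ outside sufficiently small neighborhoods of the tips. Hence $\mathcal G^*u=0$. But $u$ is nonnegative, nonzero, and vanishes on an open set, which contradicts Harnack's inequality. So $h$ is constant and $p_1=p_2$. $\square$

## C Proofs for Section 4

In both families, $f$ is a polynomial with $x\cdot\nabla f\ge0$. The generator of (9), divided by $\varepsilon$, is

$$L=D:\nabla^2-(\varepsilon^{-1}\nabla f+x)\cdot\nabla.$$

For small $c$, the function $\exp(c|x|^2)$ is a Lyapunov function uniformly in $\varepsilon$. Thus $\mu^\varepsilon$ exists, is unique, has a density, and has a uniformly bounded Gaussian moment. In particular, $\mathbb E[L\psi]=0$ for smooth $\psi$ with polynomially bounded derivatives.

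### C.1 Proof of Theorem 4.1

Put $U_j=c_jx^{\beta_j}/\varepsilon$, $U=f/\varepsilon$ and $\Lambda=\log(1/\varepsilon)$. The test function $x_i^2/2$ gives

$$D_{ii}=\sum_j\beta_{ji}\,\mathbb EU_j+\mathbb Ex_i^2.$$

Multiply by the coordinates of a point of $\Delta_D$ and sum over $i$. This yields $\mathbb EU\le\lambda_D$.

For the other direction, let $\eta>0$ and $y_i=-\log(x_i^2+\eta)$. Take $\psi=\sum_i\phi(x_i)$ with $\phi'(x_i)=x_iy_i$. Since $\phi''(x_i)\ge y_i-2$,

$$\sum_iD_{ii}\,\mathbb Ey_i\le2\operatorname{Tr}D+\sum_j\mathbb E\big[U_j\langle\beta_j,y\rangle\big]+\sum_i\mathbb E[x_i^2y_i].$$

We have $\langle\beta_j,y\rangle\le2(\Lambda+\log c_j-\log U_j)$. Since $-s\log s\le1$, the right side is at most $2\Lambda\,\mathbb EU+C$. As $\eta\downarrow0$, $y_i$ increases to $2\Lambda\alpha_i$. Monotone convergence gives

$$\mathbb E\sum_iD_{ii}\alpha_i\le\mathbb EU+C/\Lambda. \tag{23}$$

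The vector $\alpha$ nearly satisfies the constraints defining $\Delta$:

$$(\alpha_i)_-\le\frac{|x_i|}\Lambda,\qquad\big(1-\langle\beta_j,\alpha\rangle\big)_+=\frac{(\log(U_j/c_j))_+}\Lambda\le\frac{U_j}{c_j\Lambda}.$$

The distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities (Hoffman 1952). So the nearest point $\bar\alpha\in\Delta$ satisfies $\mathbb E|\alpha-\bar\alpha|\le C/\Lambda$. The same result, applied to $\Delta_D$, gives $\sum_iD_{ii}\bar\alpha_i\ge\lambda_D+c\operatorname{dist}(\bar\alpha,\Delta_D)$. With (23), we obtain

$$\lambda_D+c\,\mathbb E\operatorname{dist}(\bar\alpha,\Delta_D)\le\mathbb EU+C/\Lambda\le\lambda_D+C/\Lambda.$$

This proves the estimate. If $\Delta_D=\{\alpha^*\}$, it implies $\mathbb E\big|\log|X_i|-\alpha_i^*\log\varepsilon\big|\le C$, which identifies the stratum. $\square$

### C.2 Proof of Theorem 4.2

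The test function $|x|^2/2$ gives $4\,\mathbb Ef\le\varepsilon\operatorname{Tr}D$. Every limit point $\mu_0$ is therefore carried by $\{YZ=0\}$.

**Reduction to a symmetric matrix.** Gradient flow conserves $Q=Y^\intercal Y-ZZ^\intercal$ (Du, Hu, and Lee 2018). On $\{YZ=0\}$, the matrices $Y^\intercal Y$ and $ZZ^\intercal$ are the positive and negative parts of $Q$. It suffices to show that $Q$ has signature $(p^*,h-p^*)$ almost surely under $\mu_0$.

Put $\varphi(s)=D_Ys_++D_Zs_-$. Let $\mathcal A$ be the diffusion generator on symmetric matrices with drift $2(mD_Y-nD_Z)I-2Q$ and quadratic variation

$$d\langle\operatorname{Tr}(EQ)\rangle=8\operatorname{Tr}\big(E^2\varphi(Q)\big)\,dt\qquad(E=E^\intercal).$$

For $\phi\in C_c^\infty$, the function $L[\phi(Q)]$ does not depend on $\varepsilon$. By Itô's formula, it equals $\mathcal A\phi(Q)$ on $\{YZ=0\}$. Hence the law $\nu$ of $Q$ under $\mu_0$ satisfies $\int\mathcal A\phi\,d\nu=0$.

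By Echeverría's theorem, this identity yields a stationary solution $Q_t$ of the martingale problem for $\mathcal A$ with marginal $\nu$ (Ethier and Kurtz 1986, Theorem 4.9.17). The coefficients are continuous and have linear growth, so its paths can be taken continuous.

**The matrix is almost surely invertible.** Let $Q^0$ have $p$ positive, $q$ negative and $r\ge1$ zero eigenvalues. Work in its eigenbasis, and let $\Sigma(Q)$ be the $r\times r$ Schur complement of the invertible block. Near $Q^0$, the matrix $Q$ has corank $r$ exactly when $\Sigma=0$.

On that set, the differential of $\Sigma$ depends only on the compression of $dQ$ to $\ker Q$. The quadratic variation density of $\Sigma$ therefore vanishes there. It is Lipschitz in $Q$, so it is $O(|\Sigma|)$. Direct differentiation gives

$$\mathcal A(\operatorname{Tr}\Sigma)(Q^0)=2r\big(D_Y(m-p)-D_Z(n-q)\big)\ne0.$$

Let $\chi\in C_c^\infty$ agree with the trace near $0$, and let $\psi\ge0$ be a smooth cutoff supported close to $Q^0$. As $\eta\to0$, the functions $\mathcal A[\eta\chi(\Sigma/\eta)\psi]$ stay bounded and converge pointwise to $\mathbf 1_{\{\Sigma=0\}}\psi\,\mathcal A(\operatorname{Tr}\Sigma)$. This limit has one sign and zero $\nu$-integral. Thus $\nu$ gives no mass to matrices of corank $r$ near $Q^0$. A countable cover shows that $\nu(\det Q=0)=0$.

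On invertible matrices, $\mathcal A$ is elliptic with smooth coefficients. So $\nu$ has a density, which is either positive or identically zero on each signature class, since these classes are connected. In particular, the spectrum is almost surely simple.

**Eigenvalues never collide.** We use McKean's argument, as applied to Wishart processes by Bru (1991). Before a collision, the eigenvalues $s_1>\dots>s_h$ have orthogonal martingale parts, with $d\langle s_i\rangle=8\varphi(s_i)\,dt$. Their drifts are

$$b_i=2(mD_Y-nD_Z)-2s_i+2\sum_{j\ne i}\frac{\varphi(s_i)+\varphi(s_j)}{s_i-s_j}.$$

In Itô's formula for $\sum_{i<j}\log(s_i-s_j)$, the terms with squared denominators cancel. The remaining drift is

$$-h(h-1)+2\sum_{i<j<l}\varphi[s_i,s_j,s_l].$$

The second divided differences $\varphi[s_i,s_j,s_l]$ are nonnegative because $\varphi$ is convex. A collision at a finite time would therefore force the local martingale part to tend to $-\infty$. This is impossible for a time-changed Brownian motion.

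**Each eigenvalue crosses zero in only one direction.** When $s_p=0$, its drift is $2\kappa_p$, where

$$\kappa_p=D_Y(m-p+1)-D_Z(n-h+p).$$

These numbers are nonzero and decrease with $p$. Suppose that $p>p^*$, so that $\kappa_p<0$.

Since $d\langle s_p\rangle\le C|s_p|\,dt$, the process $s_p$ has no local time at zero (Revuz and Yor 1999, Lemma IX.3.3). On the event $s_p(0)\le0$, let $T=\inf\{t:s_p(t)>0\}$. If $T$ is finite, then $b_p(T)<0$, and $b_p$ stays negative until a stopping time $T'>T$. By Tanaka's formula, $(s_p)_+$ stopped at $T'$ is a nonnegative local supermartingale starting at zero. It therefore vanishes, contradicting the definition of $T$.

Thus the set $\{s_p\le0\}$ is never left. By stationarity, it is almost surely never entered from its complement.

Now suppose that signature $(p,h-p)$ has positive mass. Choose $Q^0$ with simple spectrum and $s_p=0$, and a ball around it on which the spectrum is simple and $b_p\le\kappa_p$. Because the density is positive, the event

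$$s_p(0)>0,\qquad|Q_0-Q^0|\le\eta$$

has positive probability for every $\eta>0$. Condition on this event. Let $T$ now be the first time that $s_p=0$ or that the process leaves the ball.

Optional stopping for $s_p$ gives $\mathbb ET\le C\eta$. Itô's formula for $|Q_t-Q^0|^2$ then bounds the probability of leaving the ball at time $T$ by $C\eta$. For small $\eta$, the process enters $\{s_p\le0\}$ with positive probability, a contradiction.

So no signature $(p,h-p)$ with $p>p^*$ carries mass. For $1\le p\le p^*$ we have $\kappa_p>0$, and the same argument applied to $-s_p$ excludes signature $(p-1,h-p+1)$. Only $(p^*,h-p^*)$ remains. $\square$
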